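# MINIMAX CONVERGENCE RATE OF SPLIT LEARNING ON NON-IID DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Split Learning (SL) passes one model through $N$ clients in a random order and closes each round with a global update. How much a well-designed global update can gain has remained unknown. We determine, up to logarithmic factors, the best rate attainable by any global update combined with any adaptive choice of the local learning rate in each round. For convex $L$-smooth objectives, $K$ exact local gradient steps of size at most $1/(KL)$, heterogeneity $G$ and initial distance $D$, the optimal error after $R$ rounds is

$$\tilde\Theta\left(\frac{LD^2}{NR^2}+\min\left\{\frac{GD}{\sqrt{NR}},\ \frac{LD^2}{R^2}\right\}\right).$$

The lower bound holds for randomized servers that observe every intermediate model. The optimal error of Federated Learning (FL) in the same setting is $\tilde\Theta(LD^2/R^2)$. Hence tuned SL is never worse than tuned FL, is better by a factor of up to $N$, and loses its advantage at $R\approx(NL^2D^2/G^2)^{1/3}$.

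## 1 INTRODUCTION

FL (McMahan et al., 2017) trains the clients in parallel and averages their models. SL (Gupta & Raskar, 2018) divides the model between a client and a server and trains the clients one after another. Gao et al. (2020) asked which factors govern SL and when it outperforms FL.

The paper *Convergence Analysis of Split Learning on Non-IID Data*, cited below as [SL], studied these questions theoretically. It equipped SL with a global learning rate $\eta_g$ and left two issues open: how to tune $\eta_g$ for a real gain, and which of FL and SL is actually faster. Upper bounds cannot settle either issue, and neither can lower bounds for a particular update rule. One needs a lower bound that covers every way of tuning the method.

There is reason to expect a large gain from tuning. The same clients return in every round, and the deviations of their gradients sum to zero. Finite-sum methods exploit this to reach error $\tilde{\mathcal O}(LD^2/(NR^2))$ from $NR$ gradients, whatever the heterogeneity (Allen-Zhu, 2018). We show that no global update can do the same for SL.

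**Main contributions.**

- We prove a lower bound for every server rule (Theorem 2). It covers global learning rate schedules, momentum, adaptive optimizers, line searches and Anderson mixing, together with local learning rates chosen adaptively between rounds. Heterogeneity costs $GD/\sqrt{NR}$, as if every visit were to a new client, until full-gradient acceleration becomes faster.

- We match this bound (Theorem 1), which gives the minimax rate of SL and the factor by which it beats FL (Section 4.3). We also identify a range of heterogeneity in which $\eta_g=1$ is already optimal.

[SL] treats non-convex objectives with stochastic gradients. Our results concern convex objectives with exact local gradients, which isolates the effect of heterogeneity.

## 2 PRELIMINARIES AND ALGORITHM OF SPLIT LEARNING

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$. The client-side and server-side updates together form a gradient step on the complete model, so the cut layer does not appear below.

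**SL with an arbitrary global update.** A *server rule with budget $\tau$* is any measurable, possibly randomized, way of carrying out steps 1 and 5 of Algorithm 1. It may depend on the dimension and on $N,K,R,L,D,G$.

---

**Algorithm 1** Split Learning with an Arbitrary Global Update

For $r=0,\dots,R-1$, perform steps 1–4.

1. From all past observations, the server chooses a model $x^r$ and a local learning rate $\eta_l^r>0$ with $K\eta_l^r\le\tau$.
2. A fresh uniformly random order $\pi$ of the clients is drawn.
3. Starting from $x^r$, clients $i=\pi(1),\dots,\pi(N)$ in turn take $K$ steps $x\leftarrow x-\eta_l^r\nabla f_i(x)$. The last model is $y^{r+1}$.
4. The server observes the order and all local models, gradients and losses.
5. After the last round, the server outputs a model $\hat x$.

---

The default budget is $\tau=1/L$. It contains the range $K\eta_l\le1/(2NL)$ analyzed in [SL]. FL is defined in the same way, except that every client starts from $x^r$.

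The update of [SL] is $x^{r+1}=x^r+\eta_g(y^{r+1}-x^r)$, and vanilla SL has $\eta_g=1$. We also use Nesterov's momentum, written as a growing global learning rate. With $y^0=z^0=0$, set

$$\eta_g^r=\frac{r+2}{2},\qquad x^r=y^r+\frac{z^r-y^r}{\eta_g^r},\qquad z^{r+1}=z^r+\eta_g^r\,(y^{r+1}-x^r).\tag{1}$$

Our upper bounds use only the last model of each round, so they apply in the peer-to-peer mode of SL. The lower bound grants all the observations of step 4, so it also applies in the centralized mode.

## 3 RELATED WORK

**Convergence analysis of SL.** For $K=1$, vanilla SL is SGD with random reshuffling (Nagaraj et al., 2019; Mishchenko et al., 2020). Li & Lyu (2023; 2025) analyzed general $K$ and proved matching lower bounds for small constant learning rates and many rounds. Liu (2026a) showed that reshuffling is at least as good as independent sampling at large learning rates. Theorem 1(ii) is a version of that result with local steps, and we do not claim it as new.

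**Global updates.** Reddi et al. (2021) studied general server optimizers for FL, and Malinovsky et al. (2023) combined server step sizes with reshuffling. For $K=1$, rule (1) is the method of Tran et al. (2022), who proved a rate of order $1/R$.

**Lower bounds.** The known lower bounds for reshuffling concern specified updates (Safran & Shamir, 2021; Cha et al., 2023; Li & Lyu, 2025; Liu, 2026b); see also Section 8 of [RR]. The general finite-sum bound of Woodworth & Srebro (2016) gives only $LD^2/(NR^2)$. The closest result in spirit is that of Woodworth et al. (2021), who found the minimax rate of parallel training on IID data.

**Proof techniques.** Our upper bound combines the exchange coupling of Nagaraj et al. (2019) and Liu (2026a), the suffix argument of Shamir & Zhang (2013), and inexact acceleration (Beck & Teboulle, 2009; Devolder et al., 2014).

The lower bound starts from a smoothed maximum of hidden affine functions (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015). The new step is to let the client order perturb this maximum, so that a whole round exposes very few of its pieces. The counting argument is inspired by follow-the-perturbed-leader methods (Kalai & Vempala, 2005; Devroye et al., 2013).

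## 4 CONVERGENCE ANALYSIS OF SL

### 4.1 ASSUMPTIONS

**Assumption 1** (Convexity and smoothness). *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2** (Initial distance). *The function $f$ attains its minimum $f^\star$ at a point $x^\star$ with $\|x^\star\|\le D$.*

**Assumption 3** (Bounded dissimilarity). *For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$.*

This is the dissimilarity assumption of [SL] with $B=1$. Our hard instances satisfy a stronger form.

**Assumption 4.** *For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le G$.*

### 4.2 CONVERGENCE RESULT AND DISCUSSION

All proofs are in Appendix A.

**Theorem 1** (Upper bounds). *Let Assumptions 1–3 hold and let $\eta_l$ be constant. Suppose that $K\eta_l\le1/(16L)$, or that Assumption 4 holds and $\eta_l\le1/L$.*

*(i) Rule (1) satisfies*

$$\mathbb E f(y^R)-f^\star\le\underbrace{\frac{2D^2}{NK\eta_l(R+1)^2}}_{\text{initialization error}}+\underbrace{24RK\eta_lG^2\ln(eN)}_{\text{client drift error}}.$$

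*(ii) Vanilla SL with $x^0=0$ and $\hat x=\frac1R\sum_{r=1}^Ry^r$ satisfies*

$$\mathbb E f(\hat x)-f^\star\le\frac{D^2}{2NK\eta_lR}+24K\eta_lG^2\ln(eN).$$

*(iii) For both SL and FL, some server rule with a sufficiently small $\eta_l$ has error at most $3LD^2/R^2$.*

The next theorem is the main result.

**Theorem 2** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $N,K,R\ge1$, $L,D>0$, $G\ge0$ and $\tau\ge1/L$. For every server rule with budget $\tau$, there is an instance satisfying Assumptions 1, 2 and 4, in dimension polynomial in $NKR$, on which*

$$\mathbb E f(\hat x)-f^\star\ge\frac{c}{\ln^{23}(2NR)}\left(\frac{D^2}{\tau NR^2}+\min\left\{\frac{GD}{\sqrt{NR}},\frac{D^2}{\tau R^2}\right\}\right).$$

Let $\mathcal E_{\rm SL}$ be the infimum, over server rules with budget $1/L$, of the worst-case expected error under Assumptions 1–3. Define $\mathcal E_{\rm FL}$ likewise. The notation $\tilde\Theta$ hides absolute constants and powers of $\ln(2NR)$.

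**Corollary 1** (Minimax rates).

$$\mathcal E_{\rm SL}=\tilde\Theta\left(\frac{LD^2}{NR^2}+\min\left\{\frac{GD}{\sqrt{NR}},\frac{LD^2}{R^2}\right\}\right),\qquad \mathcal E_{\rm FL}=\tilde\Theta\left(\frac{LD^2}{R^2}\right).$$

All comparisons below are up to these hidden factors.

**Effect of data heterogeneity.** The hard instance is a smoothed maximum of many affine pieces with slope about $\gamma$. Gradient descent on it would soon expose many pieces. The clients, however, differ by linear terms that drive a random walk, and the walk tilts the pieces against one another.

With $h=K\eta_l$, descent moves the model by about $h\gamma t$ in $t$ visits, while the walk moves it by about $hG\sqrt t$. For $\gamma\lesssim G/\sqrt N$, the walk dominates and keeps all but a few pieces below the maximum. Both movements are proportional to $h$, so changing the learning rate does not help.

**Effect of $\eta_g$.** Tuning $\eta_l$ in Theorem 1(ii) gives the error $\tilde{\mathcal O}(LD^2/(NR)+GD/\sqrt{NR})$. Hence no global update improves on $\eta_g=1$ when

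$$\frac{LD}{\sqrt{NR}}\le G\le\frac{LD\sqrt N}{R^{3/2}}.$$

Rule (1) is optimal for every $G$ up to the right endpoint. Beyond that endpoint, it is optimal to make $\eta_l$ tiny and use each round only to compute $\nabla f$.

**Effect of $K$.** Suppose that Assumption 4 holds and every $\eta_l\le1/L$ is allowed, so that $\tau=K/L$. Theorems 1(i) and 2 then match whenever $N\ge K^2R^3G^2/(LD)^2$, and the rate is

$$\tilde\Theta\left(\frac{LD^2}{NKR^2}+\frac{GD}{\sqrt{NR}}\right).$$

Local steps reduce the first term and leave the heterogeneity term unchanged.

### 4.3 COMPARISON BETWEEN FL AND SL

The comparison depends on $N$ and one further number, $\chi=GR^{3/2}/(LD)$.

Table 1: Optimal errors of SL and FL with budget $1/L$.

| Regime | $\mathcal E_{\rm SL}$ | $\mathcal E_{\rm FL}/\mathcal E_{\rm SL}$ |
|---|---|---|
| $\chi\le1/\sqrt N$ | $LD^2/(NR^2)$ | $N$ |
| $1/\sqrt N\le\chi\le\sqrt N$ | $GD/\sqrt{NR}$ | $\sqrt N/\chi$ |
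| $\chi\ge\sqrt N$ | $LD^2/R^2$ | $1$ |

**SL beats FL exactly when $R^3G^2\ll NL^2D^2$.** In the last regime, SL is a factor $N$ above the optimal finite-sum rate. Closing this gap requires a change inside the round, such as control variates at the clients.

## 5 CONCLUSION

We have found the best rate that tuning the local learning rate and the global update can give SL on convex non-IID problems. The logarithmic factor and the constant in Theorem 2 are large and not optimized, so the theorem determines the polynomial dependence on the parameters. Designed client orders, learning rates that vary within a round, and the non-convex case are not covered.

## A PROOF OF RESULTS

### A.1 BASIC TECHNICAL LEMMAS AND NOTATIONS

Within a round, write $h=K\eta_l$. A *visit* consists of the $K$ steps of one client. We use three standard facts.

**Gradient steps.** Let $\phi$ be convex and $L$-smooth, and let $\eta\le1/L$. The map $x\mapsto x^+=x-\eta\nabla\phi(x)$ is nonexpansive and does not increase $\phi$. For all $u$,

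$$\phi(x^+)-\phi(u)\le\frac{\|x-u\|^2-\|x^+-u\|^2}{2\eta}.\tag{2}$$

**Moreau envelopes.** For a convex 2-Lipschitz function $\Phi$, let $\Phi_\mu(x)=\min_y\{\Phi(y)+\|y-x\|^2/(2\mu)\}$. This function is convex, 2-Lipschitz and $1/\mu$-smooth. It has the same minimizers and minimum as $\Phi$, and $\Phi_\mu\ge\Phi-2\mu$. The minimizing $y$ lies within distance $2\mu$ of $x$. Thus $\Phi_\mu(x)$ and $\nabla\Phi_\mu(x)$ depend only on the values of $\Phi$ in that ball.

**Sampling without replacement** (Hoeffding, 1963). Suppose a fraction $p$ of a population is marked. The number of marked items in a uniform sample of size $n$ differs from $pn$ by more than $\sqrt{mn}$ with probability at most $2e^{-2m}$.

In the next two lemmas, the hypotheses of Theorem 1 hold and the round starts at a fixed point $x$. Let $x_s$ be the model after $s$ local steps of the round, and let $\delta_i=f_i-f$.

**Lemma 1** (Bounded bias). *For every position $p$ and step $s$, $|\mathbb E\,\delta_{\pi(p)}(x_s)|\le\beta:=12hG^2$.*

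*Proof.* Let $Q^2=\max_{p,s}\mathbb E\|\nabla\delta_{\pi(p)}(x_s)\|^2$. Draw an independent uniform position $p'$, and let $x'_s$ be the run with positions $p$ and $p'$ exchanged.

The two runs use different clients in at most $2K$ steps. By nonexpansiveness, such a step increases their distance by at most $\eta_l\|\nabla\delta_{\pi(p)}-\nabla\delta_{\pi(p')}\|$, evaluated on the original run. The other steps do not increase it. Minkowski's inequality gives

$$(\mathbb E\|x_s-x'_s\|^2)^{1/2}\le4hQ.$$

The pair $(\pi(p),x'_s)$ has the same law as $(\pi(p'),x_s)$. Hence $\pi(p)$ is uniform and independent of $x'_s$, and

$$\mathbb E\,\delta_{\pi(p)}(x'_s)=0,\qquad\mathbb E\|\nabla\delta_{\pi(p)}(x'_s)\|^2\le G^2.$$

Under Assumption 4, $Q\le G$ and each $\delta_i$ is $G$-Lipschitz, so the bias is at most $4hG^2$.

Otherwise $hL\le1/16$. Each $\delta_i$ is $2L$-smooth, so $Q\le G+8hLQ$ and thus $Q\le2G$. Expanding around $x'_s$ bounds the bias by $4hQG+L(4hQ)^2\le12hG^2$. ∎

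**Lemma 2** (Progress of one round). *For every fixed $u$, the last model $y$ satisfies*

$$\mathbb Ef(y)-f(u)\le\frac{\|x-u\|^2-\mathbb E\|y-u\|^2}{2hN}+\epsilon_0,\qquad\epsilon_0=24hG^2\ln(eN).$$

*Proof.* Let $v_p=x_{pK}$ be the model after $p$ visits. Summing (2) over one visit and using monotonicity gives, for every $u$,

$$f_{\pi(p)}(v_p)-f_{\pi(p)}(u)\le\frac{\|v_{p-1}-u\|^2-\|v_p-u\|^2}{2h}.\tag{3}$$

Put $F_p=\mathbb Ef(v_p)$ and $A_s=\frac1{N-s}\sum_{p>s}F_p$. For fixed $u$, sum (3) over $p$ and apply Lemma 1:

$$A_0-f(u)\le\frac{\|x-u\|^2-\mathbb E\|y-u\|^2}{2hN}+\beta.$$

Inequality (3) holds pathwise, so we may also take $u=v_s$. Summing over $p>s$ and applying Lemma 1 to both terms gives $A_s\le F_s+2\beta$. Therefore, for $1\le s<N$,

$$A_s-A_{s-1}=\frac{A_s-F_s}{N-s+1}\le\frac{2\beta}{N-s+1}.$$

It follows that $F_N=A_{N-1}\le A_0+2\beta\ln N$. ∎

### A.2 PROOF OF THEOREM 1

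**(i)** Let $\theta_r=2/(r+2)$ and $\Delta_r=\mathbb Ef(y^r)-f^\star$. Conditionally on the past, apply Lemma 2 with $u=(1-\theta_r)y^r+\theta_rx^\star$. By (1),

$$x^r-u=\theta_r(z^r-x^\star),\qquad y^{r+1}-u=\theta_r(z^{r+1}-x^\star).$$

Convexity of $f$ then gives

$$\frac{\Delta_{r+1}}{\theta_r^2}\le\frac{1-\theta_r}{\theta_r^2}\Delta_r+\frac{\mathbb E\|z^r-x^\star\|^2-\mathbb E\|z^{r+1}-x^\star\|^2}{2hN}+\frac{\epsilon_0}{\theta_r^2}.$$

We have $\theta_0=1$ and $(1-\theta_r)/\theta_r^2\le1/\theta_{r-1}^2$. Summing yields $\Delta_R\le2D^2/(hN(R+1)^2)+R\epsilon_0$.

**(ii)** Apply Lemma 2 with $u=x^\star$, sum over the rounds, and use convexity.

**(iii)** By nonexpansiveness, every local model of a round started at $x$ is within distance

$$h\sum_i\|\nabla f_i(x)\|\le hN(L\|x-x^\star\|+G)$$

of $x$. Hence $g=(x-y)/(hN)$ satisfies $\|g-\nabla f(x)\|\le hNL(L\|x-x^\star\|+G)$. In FL, the average client displacement divided by $-h$ satisfies the same bound.

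Run (1) with $y^{r+1}$ replaced by $x^r-g/L$. With exact gradients, (2) and the calculation in (i) give error at most $2LD^2/(R+1)^2$. The recursion consists of $R$ Lipschitz steps. For $h\le1/L$, the gradient errors therefore change the final objective value by at most $Ch$, where $C$ depends only on $L,D,G,N,R$. Choose $h$ with $Ch\le LD^2/R^2$. ∎

### A.3 PROOF OF THEOREM 2

**Parameters.** Let $m=\lceil C_0\ln(2NR)\rceil$, where $C_0$ is a sufficiently large absolute constant. Set

$$M=2Rm^{11},\qquad\rho=\frac{D}{2\sqrt M},\qquad\omega=\frac{\rho}{8(m+2)M},$$

$$\gamma=\frac1{100}\min\left\{\frac\omega\tau,\ \frac{\omega}{\tau N}+\frac{G}{m^4\sqrt N}\right\},\qquad\mu=\frac\gamma L\le\frac\omega{100}.$$

The choice of $C_0$ makes $m$ larger than any absolute constant needed below. It also ensures that $M\le2^m$ and $4mN^2e^{-2m}\le1/M$.

Fix a set $W\subseteq\{-1,1\}^m$ of $M$ *words* with $W=-W$. Given offsets $b_w$, the score of $w$ at $a\in\mathbb R^m$ is

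$$s_w(a)=\frac{\langle w,a\rangle}{\sqrt m}+b_w.$$

For $U\subseteq W$, call $w\in U$ a *leader of $U$ at $a$* if $s_w(a)\ge s_v(a)-\omega$ for all $v\in U$.

**Lemma 3** (Few leaders). *There are offsets $b_w\in[0,\rho]$ such that every $U\subseteq W$ has at most $(m+1)^2$ leaders at every $a$.*

*Proof.* Draw the offsets independently and uniformly. Fix $(m+1)^2$ words. Among their vectors $(w,1)\in\mathbb R^{m+1}$, choose a maximum-volume basis $(w_j,1)$ of their span. By Cramer's rule, each remaining vector equals $\sum_j\alpha_j(w_j,1)$ with $|\alpha_j|\le1$.

Suppose that, at some $a$, all their scores lie within $\omega$ of a common number. Then each non-basis word satisfies

$$\Big|b_w-\sum_j\alpha_jb_{w_j}\Big|\le(m+2)\omega.$$

Given the basis offsets, these are at least $m(m+1)$ independent events, each of probability at most $1/(4M)$. A union bound over the chosen words gives total probability at most

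$$M^{(m+1)^2}(4M)^{-m(m+1)}\le2^{-m(m+1)}<1.\qquad∎$$

**The instance.** Fix these offsets. Write $x=(u,a)\in\mathbb R^d\times\mathbb R^m$, and let $(e_w)_{w\in W}$ be a uniformly random orthonormal system in $\mathbb R^d$. Define

$$\Phi(x)=\max\Big\{-\rho,\ \ 2\|x\|-3D,\ \ \max_{w\in W}\big[\langle e_w,u\rangle+s_w(a)\big]\Big\},\qquad f=\gamma\Phi_\mu.$$

The function $\Phi$ is convex and 2-Lipschitz. It attains its minimum $-\rho$ at $x^\star=(-2\rho\sum_we_w,0)$, which has norm $D$. Thus $f$ is convex and $L$-smooth, $\|\nabla f\|\le2\gamma$, and $f^\star=-\gamma\rho$.

Give each client a *type* $\kappa_i\in\mathbb R^m$. Each of the $2m$ signed coordinate vectors is the type of $\lfloor N/(2m)\rfloor$ clients, and the remaining clients have type $0$. Put

$$f_i(x)=f(x)+G\langle\kappa_i,a\rangle.$$

The types sum to zero, so these functions average to $f$. Assumptions 1, 2 and 4 hold.

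**A simulated run.** We run the server rule against a simulation that keeps a set $V$ of *revealed* words, initially empty. Whenever a client needs a value and gradient at $x=(u,a)$, the simulation takes two steps.

1. If $\|x\|\le10D$, it computes $\tilde s_w=s_w(a)+\langle e_w,u\rangle\mathbf 1_{\{w\in V\}}$. It then adds to $V$ every word with $\tilde s_w\ge\max_v\tilde s_v-\omega/2$.
2. It answers as if the inner maximum in $\Phi$ ranged only over $V$.

Let $\mathcal A$ be the event that $|\langle e_w,u\rangle|\le\omega/8$ at every evaluation point of norm at most $10D$, for every word not revealed before that point. We include the output $\hat x$ among these points.

The simulation uses only revealed vectors. Condition on those vectors, the orders and the server's randomness. Each unrevealed $e_w$ is then uniform on the unit sphere of their orthogonal complement, so $\mathbb E\langle e_w,u\rangle^2\le100D^2/(d-M)$. There are at most $(NKR+1)M$ conditions to check. Markov's inequality and a union bound give $\mathbb P(\mathcal A)\ge7/8$ for some $d$ polynomial in $NKR$.

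On $\mathcal A$, the simulation equals the true run. Indeed, if $\|x\|\le10D$, every omitted piece is at least $\omega/2-2\omega/8>8\mu$ below some revealed piece at $x$. It is therefore inactive within distance $2\mu$ of $x$. If $\|x\|>10D$, the norm term in $\Phi$ exceeds every affine piece in that ball, since these pieces are at most $\sqrt2\|\cdot\|+\rho$. In both cases the Moreau envelope has the correct value and gradient.

**Lemma 4** (Few revelations). *Let $X$ be the number of words revealed in any one round. Then $\mathbb E[X\mathbf 1_{\mathcal A}]\le m^{11}/8$.*

*Proof.* We divide the round into windows and bound the number of words revealed in each.

*Step 1: a necessary condition for revelation.* Fix a moment at the start of a visit, called the anchor. Let $U$ be the set of words unrevealed at the anchor, and let $a_0$ be the current value of $a$.

Suppose that $\mathcal A$ holds and that $w\in U$ is revealed at $(u,a)$ within the next $\nu$ visits of the round. Take any $v\in U$. If $v$ is still unrevealed, then $\tilde s_v=s_v(a)$. Otherwise $|\langle e_v,u\rangle|$ was at most $\omega/8$ when $v$ was revealed, and $u$ has since moved by at most $2h\gamma\nu$. In either case,

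$$s_w(a)\ge s_v(a)-2h\gamma\nu-5\omega/8.$$

Let $\tilde a$ be the point reached from $a_0$ by applying only the linear terms of the clients. Then $\|a-\tilde a\|\le2h\gamma\nu$. Since $s_w-s_v$ is 2-Lipschitz,

$$s_w(\tilde a)\ge s_v(\tilde a)-6h\gamma\nu-5\omega/8\qquad\text{for all }v\in U.\tag{4}$$

*Step 2: a single visit.* Put the anchor at the start of the visit, so that $\nu=1$. The points $\tilde a$ and $a_0$ differ in at most one coordinate $j$, and $6h\gamma\le0.06\,\omega$. By (4), a revealed word $w$ is a leader of $\{v\in U:v_j=w_j\}$ at $a_0$. There are two such sets. Hence, on $\mathcal A$, a single visit reveals at most $2(m+1)^2$ words.

*Step 3: a longer window.* Let $p=\lfloor N/(2m)\rfloor/N$. Let $\mathcal B$ be the event that, in every interval $I$ of positions, the count of each nonzero type is within $\sqrt{m|I|}$ of $p|I|$. Hoeffding's inequality gives $\mathbb P(\mathcal B^c)\le4mN^2e^{-2m}\le1/M$.

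Consider a time $t$ with $n:=\min\{t,N-t\}\ge m^7$. Then $p\ge1/(4m)$. Set

$$\ell=\lfloor n/m^7\rfloor,\qquad q=\lceil2\sqrt{m\ell}\rceil,\qquad\text{so that}\quad\frac{\sqrt n}{m^3}\le q\le\frac{3\sqrt n}{m^3}.$$

The window consists of visits $t+1,\dots,t+\ell$. Put the anchor after $t-n$ visits, and let $Z$ be the sum of the types in positions $t-n+1,\dots,t$.

Inside the window, $\tilde a=a_0-hG(Z+Z')$, where $Z'$ is a convex combination of two partial sums of the window's types. On $\mathcal B$, we have $\|Z'\|_\infty\le2\sqrt{m\ell}\le q$. Also $\nu\le2n$, so the definition of $\gamma$ gives

$$6h\gamma\nu\le0.12\,\omega+0.12\,\frac{hG\sqrt n}{m^4}\le0.12\,\omega+\frac{hGq}{\sqrt m}.$$

Distinct words satisfy $\|w-v\|_1\ge2$. Thus, on $\mathcal A\cap\mathcal B$, inequality (4) shows that a word $w$ revealed in the window satisfies

$$(s_w-s_v)(a_0-hGZ)\ge-\frac{2hGq}{\sqrt m}\|w-v\|_1-\omega\qquad\text{for all }v\in U.$$

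Since $\langle w-v,w\rangle=\|w-v\|_1$, this says that

$$w\text{ is a leader of }U\text{ at }a_0-hG(Z-2qw).\tag{5}$$

*Step 4: removing the shift.* Condition on the vectors $e_w$, the server's randomness, all earlier orders, and the first $t-n$ positions of the current order. This fixes $U$, $a_0$ and $h$.

Let $k=(k_\kappa)$ count the types in the next $n$ positions. Let $\bar k$ count the types in the last $N-t$ positions. Both $\bar k$ and $Z$ are determined by $k$, and

$$\mathbb P(k)\propto\prod_\kappa\frac1{k_\kappa!\,\bar k_\kappa!}.$$

Call $k$ *regular* if both count vectors obey the bounds defining $\mathcal B$. Define $k^w$ as follows: for each coordinate $j$, move $q$ units from the type with sign $w_j$ to the type with sign $-w_j$. The map $k\mapsto k^w$ is injective and changes $Z$ to $Z-2qw$.

Suppose that $k$ is regular. Before and after the move, the nonzero-type counts lie within a factor $1\pm\varepsilon$ of $pn$ and $p(N-t)$ respectively, where

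$$\varepsilon=\frac{2\sqrt{mn}}{pn}\le\frac{8m^{3/2}}{\sqrt n}\le\frac12.$$

In particular, $k^w$ is a feasible count vector. Pairing the added and removed factors in the factorials gives

$$\frac{\mathbb P(k)}{\mathbb P(k^w)}\le\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{2qm}\le e^{6\varepsilon qm}\le e^{144/\sqrt m}\le2.$$

Together with (5), this yields

$$\mathbb P(w\text{ is revealed in the window},\ \mathcal A\cap\mathcal B)\le2\,\mathbb P(w\text{ is a leader of }U\text{ at }a_0-hGZ).$$

Sum over $w\in U$ and apply Lemma 3. The window contributes at most $2(m+1)^2$ to $\mathbb E[X\mathbf 1_{\mathcal A\cap\mathcal B}]$.

*Step 5: covering the round.* Start at $t=0$. Advance by one visit if $\min\{t,N-t\}<m^7$, and by the window of Step 3 otherwise. This uses at most $2m^7$ single visits.

For each $j$, the times with $2^j\le\min\{t,N-t\}<2^{j+1}$ form at most two intervals of length at most $2^j$. A window starting there has length at least $2^j/(2m^7)$, so there are at most $2(2m^7+1)$ such windows. At most $m$ values of $j$ occur. The cover therefore has at most $8m^8$ parts.

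Since $X\le M$, we conclude that

$$\mathbb E[X\mathbf 1_{\mathcal A}]\le16m^8(m+1)^2+M\,\mathbb P(\mathcal B^c)\le m^{11}/8.\qquad∎$$

**Completing the proof.** By Lemma 4, the final set $V$ satisfies $\mathbb E[|V|\mathbf 1_{\mathcal A}]\le M/16$. Thus, with probability at least $3/4$, the event $\mathcal A$ holds and $|V|<M/2$. In that case the simulation is the true run, and some pair $w,-w$ is unrevealed.

If $\|\hat x\|\le10D$, averaging these two pieces gives $\Phi(\hat x)\ge-\omega/8$. Otherwise $\Phi(\hat x)>0$. In both cases,

$$f(\hat x)-f^\star\ge\gamma(\rho-\omega/8-2\mu)\ge\gamma\rho/2.$$

Hence some fixed system $(e_w)$ gives expected error at least $3\gamma\rho/8$. Finally,

$$\rho\omega=\frac{D^2}{128(m+2)m^{22}R^2},\qquad\frac{G\rho}{m^4\sqrt N}=\frac{GD}{2\sqrt2\,m^{19/2}\sqrt{NR}}.$$

The theorem follows from the definition of $\gamma$ and the inequality $\min\{A,A/N+B\}\ge\frac12(A/N+\min\{A,B\})$ for $A,B\ge0$. ∎

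### A.4 PROOF OF COROLLARY 1

In Theorem 1(i), take

$$K\eta_l=\min\left\{\frac1{16L},\ \frac{D}{G\sqrt{NR^3\ln(eN)}}\right\}.$$

The error is then at most

$$\frac{32LD^2}{NR^2}+26GD\sqrt{\frac{\ln(eN)}{NR}}.$$

Using the better of this rule and the rule of Theorem 1(iii) gives the upper bound for SL. Theorem 2 with $\tau=1/L$ gives the lower bound.

The upper bound for FL is Theorem 1(iii). When all clients are identical, a round of FL gives exactly the information of a round of SL with one client. Theorem 2 with $N=1$ and $G=0$ therefore gives the lower bound for FL. ∎
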